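\documentclass[twocolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}

\title{Width-Independent Energy Barriers for Stable Recurrent Neural Quantum States of N\'eel-Ordered XXZ Antiferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Recurrent neural network (RNN) wave functions are thought to be limited by their short memory, and dilated connections have been proposed as a remedy. We prove that short memory has a cost in variational energy that no increase in width can remove. We treat the spin-$S$ XXZ antiferromagnet with anisotropy $0<\Delta\le1$, including the Heisenberg model, on even periodic square ($d=2$) and cubic ($d=3$) lattices. The results are unconditional except for $d=2$, $S=1/2$, $\Delta>0.1$, where we assume that all asymptotic ground states have N\'eel order. Every wave function with energy error $\eps$ per site must carry conditional dependences of average strength $\Omega(r^{1-d})$ at all large scales $r$ up to $\eps^{-1/(d+1)}$ or a fixed fraction of the system size, whichever is smaller. On large lattices, a product of arbitrary factors of range $R$ therefore has error $\Omega(R^{-(d+1)})$. A contractive nonlinear RNN with $L$ layers, memory time $\tau$, a bounded number of arbitrary dilations per layer, and gain polynomial in $1/\eps$ needs $L\log(2\tau)=\Omega(\log(1/\eps))$ on large lattices. Dilated networks with unrestricted width and read-out attain this bound up to a constant. For conditional probabilities bounded away from zero, the network lower bounds persist in the thermodynamic limit when the magnetization is fixed.
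\end{abstract}

\maketitle

\section{Introduction}

Neural quantum states parametrize a many-body wave function by a neural network and optimize its energy~\cite{Carleo}. Recurrent neural network (RNN) wave functions can be sampled directly~\cite{HibatAllah}, and they have been applied to large two-dimensional Heisenberg antiferromagnets~\cite{Moss}. Such a calculation can be improved by enlarging the recurrent cell or by changing how the cells are connected. It is important to know when the first option cannot replace the second.

Ayub, Aboussalah and Hibat-Allah argued that the geometry of the connections is essential~\cite{Ayub}. For a stable linear recurrence, treated to first order in the coupling, they found exponentially decaying correlations without dilation and a power-law lower bound with the dilated connections of Ref.~\cite{Chang}. They supported this picture with one-dimensional simulations and proposed an extension to two dimensions. Two obstacles separate this picture from a theorem about variational accuracy. First, local structure does not imply short-range correlations beyond perturbation theory. For example, the square root of a critical Ising weight is a product of nearest-neighbor factors~\cite{Verstraete}. Second, variational Monte Carlo minimizes the energy, and a gapless system has low-energy states whose long-distance correlations differ from those of the ground state.

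Related limitations have been expressed in terms of other quantities. Yang \emph{et al.} connected neural representability to the conditional mutual information of the measurement distribution~\cite{Yang}, and Kumar \emph{et al.} connected contractive RNNs to a finite Markov length~\cite{Kumar}. Other works bound the memory needed for a given target state~\cite{Lu,Horizons}, the entanglement produced by few nonlinearities~\cite{Paul}, or the cost of imitating a sequence with long memory~\cite{Li,Song}. For systems with Goldstone modes there are well-established physical expectations. Reatto and Chester argued that sound modes put a pair term decaying as $r^{1-d}$ into the logarithm of the wave function~\cite{Reatto}. Tensor network calculations in two dimensions are extrapolated with an energy error proportional to $\xi^{-3}$ at correlation length $\xi$~\cite{Rader} (see also Ref.~\cite{Corboz}). We know of no earlier proof of such an energy bound for these spin models.

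In this work, we prove such a bound for N\'eel-ordered XXZ antiferromagnets. An energy error $\eps$ per site defines a length $\eps^{-1/(d+1)}$. We show that on a large lattice every wave function with this error has an averaged form of the Reatto--Chester tail up to that length. We then bound this tail by a sum over paths through the network, which is the nonlinear counterpart of the lag kernel of Ref.~\cite{Ayub}. The resulting energy bounds do not involve the hidden dimension. For contractive networks of polynomial gain, they show that a nearest-neighbor RNN in two dimensions needs a memory time of order $\eps^{-1/3}$ or more, up to a logarithm. At fixed memory time, logarithmic depth is necessary for every dilation schedule with a bounded number of dilations per layer.

The proof builds on the infrared bounds of Refs.~\cite{DLS,Neves,KLS,KLSXY,Kubo} and on the uncertainty argument of Pitaevskii and Stringari~\cite{PS} (see also Ref.~\cite{Shastry}). The closest rigorous result is due to Momoi, who used that argument to exclude correlation decay faster than $r^{1-d}$ in symmetry-broken ground states~\cite{Momoi}. These works concern exact ground states or thermal states. Our first step is an infrared bound for arbitrary states of small energy density, which may be orthogonal to the ground state. Our second step uses the spin component that is purely imaginary in the sampling basis. Its correlation can be bounded directly by the wiring of the network, without a weak-coupling assumption.

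\section{Methods}

\subsection{Antiferromagnets and Variational Energy}

Let $d\in\{2,3\}$, let $M\ge4$ be even, and place a spin $S$ at each of the $N=M^d$ sites of $(\mathbb Z/M\mathbb Z)^d$. We write $|\cdot|$ for Euclidean distance on this torus and on the momentum torus. The Hamiltonian is
\begin{equation}
H=\sum_{\ev{xy}}\sum_{\alpha=1}^3J_\alpha S^\alpha_xS^\alpha_y,\qquad (J_1,J_2,J_3)=(1,1,\Delta),
\end{equation}
with $0<\Delta\le1$ and ground-state energy $E_0$. The \emph{error} of a state and its \emph{resolved length} are
\begin{equation}
\eps=\frac{\ev{H}-E_0}{N},\qquad
\ell_\eps=\min\Big\{\eps^{-1/(d+1)},\frac M4\Big\}.
\end{equation}
A bound $\ell_\eps\le X$ thus means that $\eps\ge X^{-(d+1)}$ whenever $M>4X$. Positive constants $c,C$ depend only on $d,S,\Delta$ unless stated otherwise.

We record the structure factors of a state as measures on the momentum torus,
\begin{equation}
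\nu_\alpha=\frac1{N^2}\sum_k\Big\langle\Big|\sum_xe^{-ik\cdot x}S^\alpha_x\Big|^2\Big\rangle\,\delta_k .
\end{equation}
Each has total mass at most $S^2$. Its mass at $Q=(\pi,\dots,\pi)$ is the mean square staggered magnetization. The easy axes are $\mathcal A=\{1,2\}$ for $\Delta<1$ and $\mathcal A=\{1,2,3\}$ for $\Delta=1$. We need the following form of N\'eel order.

\medskip\noindent
\textbf{Property (N).} There is $m>0$ such that, along any sequence of states with $M\to\infty$ and $\eps\to0$, every weak limit point of $\sum_{\alpha\in\mathcal A}\nu_\alpha$ has mass at least $m$ at $Q$.

\begin{proposition}\label{prop:order}
Property (N) holds for $d=3$ and all $S$, for $d=2$ and $S\ge1$, and for $d=2$, $S=1/2$, $\Delta\le0.1$.
\end{proposition}

This extends the known ground-state order~\cite{Neves,KLS,Kubo} to all asymptotic ground states, and it is proved in Appendix~\ref{app:corr}. In the remaining case, $d=2$, $S=1/2$, $\Delta>0.1$, \emph{all our lower bounds assume (N)}. N\'eel order of the ground state at the Heisenberg point has strong numerical support~\cite{Sandvik}, but we do not prove (N) there.

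Wave functions $\psi(\bs)$ are normalized and written in the $S^3$ basis, with $\sigma_x\in\{-S,\dots,S\}$. To a distribution $P$ we associate the real wave function
\begin{equation}
\Psi_P(\bs)=\sqrt{P(\bs)}\prod_{x\ \mathrm{odd}}(-1)^{S-\sigma_x}.
\end{equation}
It has the lowest energy among all $\psi$ with $|\psi|^2=P$ (Ref.~\cite{Marshall} and Lemma~\ref{lem:marshall}). Our network bounds therefore need no assumption on the phases.

\subsection{Stable Recurrent Wave Functions}

Order the sites in any way and let $P(\bs)=\prod_np_n(\sigma_n|\bs_{<n})$, with $p_n>0$. To describe dilations, label the sites by distinct elements of an abelian group. The label can be the position in the sequence, as in Ref.~\cite{Ayub}, or the lattice coordinate, as in a two-dimensional RNN~\cite{HibatAllah}.

Each level $l=0,\dots,L$ has $b$ arbitrary dilations $s_{l,1},\dots,s_{l,b}$ in this group. The parents of $n$ at level $l$ form a set $\mathrm{Pa}_l(n)$ of earlier sites among $n\pm s_{l,j}$. The input $\bm h^{(0)}_n$ encodes the spins in $\mathrm{Pa}_0(n)$, and changing one spin changes it by at most $1$ in norm. For $l\ge1$,
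\begin{equation}
\bm h^{(l)}_n=F_{l,n}\big(\bm h^{(l-1)}_n;\ \bm h^{(l)}_{n'},\ n'\in\mathrm{Pa}_l(n)\big),
\end{equation}
and $p_n$ is a function of $\bm h^{(L)}_n$. The cells may be nonlinear and site dependent, and the hidden spaces may have any dimension and any norm.

Write $D$ for the difference between two runs on different configurations. We call the network \emph{stable} if there are $0\le\lambda<1$ and $G_1,\dots,G_{L+1}\ge1$ such that any two runs satisfy
\begin{align}
\|D\bm h^{(l)}_n\|&\le G_l\|D\bm h^{(l-1)}_n\|+\lambda\max_{n'\in\mathrm{Pa}_l(n)}\|D\bm h^{(l)}_{n'}\|,\nonumber\\
\|D\log p_n\|_\infty&\le G_{L+1}\|D\bm h^{(L)}_n\|.\label{eq:stable}
\end{align}
Here $p_n$ is viewed as a vector of $2S+1$ probabilities. This is the usual contraction condition~\cite{Miller}, and it is the nonlinear form of the eigenvalue condition in Ref.~\cite{Ayub}. The \emph{memory time} is $\tau=1/(1-\lambda)$ and the \emph{gain} is $G=\prod_lG_l$.

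\subsection{Conditional Dependence}

For $x\ne y$, let
\begin{equation}
I_{xy}=I(\sigma_x:\sigma_y\mid\text{all other spins})
\end{equation}
be the conditional mutual information of $P=|\psi|^2$, in nats. We regard $\sqrt{I_{xy}}$ as the strength of the conditional dependence.

To relate it to an architecture, suppose $P\propto e^{U}$. Let $\Theta_{xy}$ be the largest value of
\begin{equation}
|U(i,j)+U(i',j')-U(i,j')-U(i',j)|,
\end{equation}
where the displayed arguments are $\sigma_x,\sigma_y$ and the other spins are held at arbitrary common values. For a Jastrow state, $\Theta_{xy}$ is proportional to the magnitude of the pair coefficient. Lemma~\ref{lem:cmi} gives
\begin{equation}\label{eq:chain}
\frac{|\ev{S^2_xS^2_y}_{\Psi_P}|}{2S^2}\le\sqrt{I_{xy}}\le C\min\{1,\Theta_{xy}\}.
\end{equation}

For an autoregressive model, let $w_{n,x}$ be the largest change in an entry of $\log p_n$ caused by changing $\sigma_x$, $x\neq n$, and put $w_{n,n}=\infty$. Applying the triangle inequality to each term of $U=\sum_n\log p_n$ gives
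\begin{equation}\label{eq:theta}
\Theta_{xy}\le2\sum_n\min\{w_{n,x},w_{n,y}\}.
\end{equation}

\section{Results}

\subsection{Low Energy Requires Long-Range Dependence}

Define the averaged connected correlation
\[
C_\alpha(r)=\frac1N\sum_x\big[\ev{S^\alpha_xS^\alpha_{x+r}}-\ev{S^\alpha_x}\ev{S^\alpha_{x+r}}\big].
\]

\begin{theorem}\label{thm:main}
Suppose (N) holds. There are $c,\delta>0$ and $\ell_0\ge1$, depending only on $d,S,\Delta$, such that the following holds for every state with error $\eps$ and every $\ell$ with $\ell_0\le\ell\le\ell_\eps$.

(a) For some axis $\alpha$,
\begin{equation}\label{eq:maina}
\sum_{\delta\ell<|r|\le\ell}|C_\alpha(r)|\ge c\,\ell .
\end{equation}
For a real wave function one can take $\alpha=2$.

(b) For any wave function, real or complex,
\begin{equation}\label{eq:mainb}
\frac1N\sum_{x,y:\ \delta\ell<|x-y|\le\ell}\sqrt{I_{xy}}\ \ge\ c\,\ell .
\end{equation}
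\end{theorem}

The shell contains $O(\ell^d)$ displacements, so the average strength in it is $\Omega(\ell^{1-d})$. This is the Reatto--Chester power. No Jastrow form or harmonic approximation is assumed.

\begin{corollary}\label{cor:range}
Suppose (N) holds, and let $R,K,\xi\ge1$.

(i) Suppose $|\psi|$ is a product of arbitrary factors, each depending on a set of spins of diameter at most $R$. Then $\ell_\eps\le CR$. In particular, for $M>4CR$,
\begin{equation}\label{eq:law}
\eps\ge(CR)^{-(d+1)}.
\end{equation}
The same holds if $\psi$ is prepared from a product state by $R$ layers of nearest-neighbor gates.

(ii) If $|C_\alpha(r)|\le Ke^{-|r|/\xi}$ for all $\alpha$ and $r$, then $\ell_\eps\le C\xi\log(2K\xi)$.

(iii) If an autoregressive model satisfies $w_{n,x}\le K|n-x|^{-p}$ with $p>2d-1$, then $\ell_\eps\le C_pK^{1/(p-2d+1)}$.
\end{corollary}

Part (i) includes autoregressive models with a finite window, and convolutional networks whose log-amplitude is a sum of local outputs, with any number of channels. In $d=2$, part (ii) proves one side of the $\xi^{-3}$ law, up to a logarithm. Part (iii) shows that even a power-law memory leaves a positive error in the thermodynamic limit if it decays too fast. Theorem~\ref{thm:main} and Corollary~\ref{cor:range} are proved in Appendix~\ref{app:corr}.

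\subsection{Depth and Memory Time of Stable RNNs}

\begin{theorem}\label{thm:rnn}
For (a) and (b), suppose (N) holds and consider a stable network with error $\eps$.

(a) If every site is within lattice distance $s\ge1$ of all its parents, then
\begin{equation}\label{eq:rnna}
\ell_\eps\le Cs\tau\,[\log(2Gs)+L\log(2\tau)].
\end{equation}

(b) For arbitrary dilations and every $0<\theta\le1/2$,
\begin{equation}\label{eq:rnnb}
\ell_\eps\le C_b\,G^{2\theta}\,(C_b\tau/\theta)^{2(b+1)L},
\end{equation}
where $C_b$ depends only on $b,d,S,\Delta$.

(c) Let $\tau\ge2$, $B=\lfloor\tau\rfloor$ and $N\ge B^L$. For a suitable ordering of the sites, there is a stable network with $L$ layers, $b=1$, dilations $B^{l-1}$, memory time $\tau$, gain at most $C(eB)^L$, and error at most $CB^{-L/d}$. Its read-out is a site-dependent lookup table.
\end{theorem}

Consider a small target error $\eps$ on a sufficiently large lattice. Fix $b$, and allow gain up to $\eps^{-K}$ for a fixed $K\ge3d$. The standard two-dimensional RNN has $L=s=1$. If it is stable, part (a) requires
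\begin{equation}
\tau=\Omega\big(\eps^{-1/3}/\log(1/\eps)\big).
\end{equation}
It must therefore approach the edge of stability as its accuracy improves, however wide its cell is.

For arbitrary dilations, taking $\theta=1/[4K(d+1)]$ in part (b) gives
\begin{equation}
L\log(2\tau)=\Omega(\log(1/\eps)).
\end{equation}
Together with part (c), this shows that the minimal depth at any fixed $\tau\ge2$ is $\Theta(\log(1/\eps))$. In this class the exponential dilation schedule of Refs.~\cite{Chang,Ayub} has optimal depth up to a constant factor. Part (c) concerns geometry only, since its lookup table is exponentially large.

\subsection{Fixed Magnetization}

Practical calculations usually fix $\sum_x\sigma_x$. This constraint by itself can make $I_{xy}$ large at every distance, so it might seem to remove the barrier. We consider two ways of imposing it. \emph{Projection} restricts $\psi$ to any one magnetization sector and normalizes it. \emph{Masking}, for $S=1/2$ and a raster or snake ordering, forces all remaining spins once $N/2$ spins of one sign have been drawn~\cite{HibatAllah}.

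\begin{theorem}\label{thm:u1}
Suppose (N) holds. Take a sequence of stable networks with $M\to\infty$, with fixed $L,b,\tau,G$ (and fixed $s$ for Eq.~\eqref{eq:rnna}), and with all conditional probabilities at least a fixed $p_{\min}>0$. Apply projection or masking, and let $\eps_\infty$ be the lower limit of the resulting errors. Then Eqs.~\eqref{eq:rnna} and \eqref{eq:rnnb} hold with $\ell_\eps$ replaced by $\eps_\infty^{-1/(d+1)}$, with constants independent of $p_{\min}$.

Likewise, $\eps_\infty\ge cR^{-(d+1)}$ for projected products of positive factors of fixed range $R$, provided that changing one spin changes the logarithm of the product by an amount bounded uniformly in $M$.
\end{theorem}

Theorems~\ref{thm:rnn} and \ref{thm:u1} are proved in Appendix~\ref{app:rnn}.

\section{Conclusions}

In a N\'eel-ordered XXZ antiferromagnet, a small energy error forces long-range conditional dependence in the wave function. For stable recurrent networks, this gives lower bounds on the error in terms of depth, dilation, memory time and gain, with no dependence on width. It establishes the need for long-range geometry proposed in Ref.~\cite{Ayub} for nonlinear cells, for interacting models in two and three dimensions, and for the quantity that variational Monte Carlo minimizes.

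Several questions remain. The exponent $d+1$ in Eq.~\eqref{eq:law} agrees with finite correlation length scaling, but we have not proved that it is attained; our block construction gives only $O(1/R)$. We do not know whether logarithmic depth suffices with small cells for these models. Theorem~\ref{thm:rnn} does not cover noncontractive cells or sums of networks over lattice symmetries, although Theorem~\ref{thm:main} applies to them. The spin-$1/2$ square-lattice Heisenberg case remains conditional on (N). Our proof also does not cover the XY point $\Delta=0$ or frustrated lattices.

\appendix

\section{Correlations of low-energy states}\label{app:corr}

Write $\gamma_k=d^{-1}\sum_i\cos k_i$ and $\eta_x=e^{iQ\cdot x}$. An overline denotes the average over the $N$ lattice momenta.

\subsection{A Variational Infrared Bound}

We use ground-state Gaussian domination~\cite{DLS,KLS}; see Ref.~\cite{BU} for anisotropic couplings. It states that on an even torus with $J_1,J_2,J_3\ge0$, for each axis $\alpha$ and every real field $h$,
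\begin{multline}\label{eq:gd}
H-E_0\ge J_\alpha\sum_{\ev{xy}}\Big[(S^\alpha_x+S^\alpha_y)(h_x+h_y)\\
-\tfrac12(h_x+h_y)^2\Big]
\end{multline}
as operators. The usual form, with differences in place of sums, is related to this one by a sublattice rotation and $h_x\to\eta_xh_x$.

For a given state, define
\[
g_\beta=-\frac1{dN}\sum_{\ev{xy}}\ev{S^\beta_xS^\beta_y}=-\int\gamma\,d\nu_\beta .
\]

\begin{lemma}\label{lem:ir}
Fix an axis $\alpha$, let $\alpha',\alpha''$ be the other two, and set
\[
t_\pm=\tfrac12(J_{\alpha'}\mp J_{\alpha''})(g_{\alpha'}\mp g_{\alpha''}).
\]
Let $a$ and $u\ge0$ be real functions of $k$, invariant under reflections and permutations of the coordinates, with $a=0$ wherever $u=0$. Put $q_\pm=\frac14\overline{u(1\pm\gamma)}$. Then every state, pure or mixed, satisfies
\begin{multline}\label{eq:ir}
J_\alpha\int(1+\gamma)(2a-a^2)\,d\nu_\alpha\le\frac\eps d\\
+J_\alpha\,\overline{(1+\gamma)a^2/u}+\sum_\pm t_\pm(1-e^{-q_\pm}),
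\end{multline}
with the convention $0/0=0$.
\end{lemma}

\begin{proof}
We weakly measure the modes with $u>0$ and choose the field $h$ according to the outcome. This is a version of IMS localization~\cite{CFKS}.

Work in the joint eigenbasis of the $S^\alpha_x$, with eigenvalues $v=(v_x)\in\mathbb R^N$. Regard $a$, $u$ and $\Lambda=2d(1+\gamma)$ as real symmetric Fourier multipliers. The right side of Eq.~\eqref{eq:gd} is $J_\alpha(v\cdot\Lambda h-\frac12h\cdot\Lambda h)$.

For $z$ in the range of $u$, let $\chi_z(v)^2$ be the Gaussian density at $z$ with covariance $u^{-1}$ and with mean the projection of $v$ onto that range. Take $\chi_z\ge0$. Then
\begin{equation}\label{eq:overlap}
\int\chi_z(v)\chi_z(v')\,dz=e^{-(v-v')\cdot u(v-v')/8}.
\end{equation}
Set $h=az$ in Eq.~\eqref{eq:gd}, multiply on the left and right by the diagonal operator $\chi_z$, and integrate over $z$. The right side becomes
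\[
J_\alpha\big[v\cdot\Lambda(a-\tfrac12a^2)v-\tfrac12\operatorname{Tr}(\Lambda a^2/u)\big].
\]

For the left side, write the off-diagonal part of $H$ as $H_++H_-$, where
\[
H_\pm=\tfrac12(J_{\alpha'}\mp J_{\alpha''})\sum_{\ev{xy}}\big(S^{\alpha'}_xS^{\alpha'}_y\mp S^{\alpha''}_xS^{\alpha''}_y\big).
\]
A term of $H_+$ changes $(v_x,v_y)$ by $\pm(1,1)$, and a term of $H_-$ changes it by $\pm(1,-1)$. By Eq.~\eqref{eq:overlap}, integration multiplies $H_\pm$ by $e^{-q_\pm}$ and leaves the diagonal part unchanged. Since $\ev{H_\pm}=-dNt_\pm$, the left side has expectation $N\eps+dN\sum_\pm t_\pm(1-e^{-q_\pm})$. Dividing by $dN$ proves the lemma.
\end{proof}

Call an axis \emph{conserved} if the other two couplings are equal. Axis $3$ is always conserved, and all axes are conserved when $\Delta=1$.

\begin{lemma}\label{lem:shells}
Let $1\le\ell\le\ell_\eps$ and $\kappa\ge1/\ell$. For every axis $\alpha$ and every conserved axis $\mu$,
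\begin{align}
\nu_\alpha(1/\ell<|k-Q|\le\kappa)&\le C\kappa^{d-1},\label{eq:nearQ}\\
\nu_\mu(|k|\le\kappa)&\le C\kappa^{d+1}.\label{eq:near0}
\end{align}
\end{lemma}

\begin{proof}
We have $\eps\le\kappa^{d+1}$ and $|t_\pm|\le C$. Since $\kappa\ge4/M$, a ball of radius $\kappa$ contains at most $C\kappa^dN$ momenta.

Take $a=1$ and $u=\kappa$ on $|k-Q|\le\kappa$, and zero elsewhere. The function $1+\gamma_k$ is bounded above and below by constant multiples of $|k-Q|^2$. Each term on the right of Eq.~\eqref{eq:ir} is thus at most $C\kappa^{d+1}$, and
\[
\nu_\alpha(\kappa/2<|k-Q|\le\kappa)\le C\kappa^{d-1}.
\]
Summing over dyadic shells gives Eq.~\eqref{eq:nearQ}, because $d\ge2$.

For Eq.~\eqref{eq:near0} we may assume $\kappa\le1$, since the total mass is bounded. Take $a=1$ and $u=1/\kappa$ on $|k|\le\kappa$, where $1+\gamma\ge1$ and $1-\gamma\le C\kappa^2$. For a conserved axis $t_+=0$. The remaining terms on the right of Eq.~\eqref{eq:ir} are again at most $C\kappa^{d+1}$.
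\end{proof}

\subsection{N\'eel Order}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
We use the sum-rule argument of Refs.~\cite{KLS,KLSXY,Kubo}, with Lemma~\ref{lem:ir} in place of the ground-state infrared bound.

Take a sequence with $M\to\infty$ and $\eps\to0$. Average each state over global rotations about axis $3$, or over all global rotations if $\Delta=1$. This preserves $\eps$ and $\sum_{\alpha\in\mathcal A}\nu_\alpha$. Pass to a subsequence on which $g_1=g_2\to g$, $g_3\to g'$ and $\nu_1\to\nu$ weakly. It suffices to bound $\nu(\{Q\})$ from below.

The limiting energy per site is $-d(2g+\Delta g')$, and it is minimal. Comparison with the N\'eel product state along axis $1$ gives $2g+\Delta g'\ge S^2$. Comparison with the state rotated by $\pi/2$ about axis $1$ gives $(1-\Delta)(g-g')\ge0$. For $\Delta=1$ we have $g'=g$ by symmetry. In all cases,
\[
g'\le g,\qquad g\ge S^2/(2+\Delta).
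\]
For $\alpha=1$, the limits of $t_\pm$ therefore satisfy $t_+\ge0$ and
\[
t_++t_-=g+\Delta g'\le t_*:=(1+\Delta)g .
\]

Let $\varphi$ be continuous, lattice symmetric and zero near $Q$, with $0\le\varphi\le\max\{-\gamma,0\}$. For small $\zeta>0$, apply Lemma~\ref{lem:ir} with
\[
a=\frac{\zeta\varphi}{2(1+\gamma)},\qquad u=\frac{\zeta\varphi}{\sqrt{t_*(1-\gamma^2)}} .
\]
Since $\gamma\le0$ on the support of $\varphi$, we have $q_+\le q_-$. In the limit, the last sum in Eq.~\eqref{eq:ir} is thus at most $t_*q_-+O(\zeta^2)$. Letting $M\to\infty$, dividing by $\zeta$, and letting $\zeta\to0$ gives $\int\varphi\,d\nu\le\frac12\Gamma_d\sqrt{t_*}$, where
\[
\Gamma_d=\int\max\{-\gamma_k,0\}\sqrt{\frac{1-\gamma_k}{1+\gamma_k}}\,\frac{d^dk}{(2\pi)^d}.
\]
Now let $\varphi$ increase to $\max\{-\gamma,0\}$ away from $Q$. The sum rule $g=-\int\gamma\,d\nu$ yields
\[
\nu(\{Q\})\ge\sqrt g\,\Big(\sqrt g-\tfrac12\Gamma_d\sqrt{1+\Delta}\Big).
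\]
This has a positive lower bound, independent of the sequence, whenever
\[
4S^2>(1+\Delta)(2+\Delta)\Gamma_d^2 .
\]
The integrals are the standard ones of Refs.~\cite{KLSXY,BU}, with $\Gamma_2<0.65$ and $\Gamma_3<0.36$. The right side is less than $0.78$ for $d=3$, less than $2.54$ for $d=2$, and less than $0.98$ for $d=2$, $\Delta\le0.1$. This covers the three cases.
\end{proof}

\subsection{Long-Range Dependence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal B=\{k:|k-Q|\le1/\ell\}$.

\emph{Step 1: order at scale $\ell$.} Choose $\kappa_0$ so that the right side of Eq.~\eqref{eq:nearQ} at $\kappa_0$ is at most $m/12$. We have $M\ge4\ell_0$ and $\eps\le\ell_0^{-(d+1)}$. If $\ell_0\ge1/\kappa_0$ is large enough, then
\[
\sum_{\beta\in\mathcal A}\nu_\beta(|k-Q|<\kappa_0)\ge m/2 .
\]
Otherwise a sequence of counterexamples would have a weak limit violating (N). Subtracting Eq.~\eqref{eq:nearQ} for each easy axis, we find an axis $\beta\in\mathcal A$ with
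\begin{equation}\label{eq:ordered}
\nu_\beta(\mathcal B)\ge m/12 .
\end{equation}

\emph{Step 2: large fluctuations.} Fix a smooth $f_0:\mathbb R^d\to[0,1]$ that equals $1$ on $|x|\le1/4$ and vanishes for $|x|\ge1/2$. Put $f(x)=f_0(x/\ell)$ and $\hat f(k)=\sum_xf(x)e^{-ik\cdot x}$. Summation by parts gives
\begin{equation}\label{eq:fhat}
|\hat f(k)|\le C\ell^d(1+\ell|k|)^{-(d+2)} .
\end{equation}
For $|k|\le1/\ell$, the transforms of both $f$ and $f^2$ have modulus at least $c\ell^d$, since $|k\cdot x|\le1/2$ on their support.

Choose a conserved axis $\mu\ne\beta$, namely $\mu=3$ if $\beta\in\{1,2\}$ and $\mu=1$ if $\beta=3$. The latter case occurs only for $\Delta=1$. Let $\alpha$ be the third axis, and define
\begin{gather*}
A=\sum_xf(x)S^\mu_x,\qquad W=\ell^{-d}\sum_xf(x)^2\eta_xS^\beta_x,\\
Y=\sum_xf(x)\eta_x\big(S^\alpha_x-\ev{S^\alpha_x}\big).
\end{gather*}
Then $[A,Y]=\pm i\ell^dW$. The operators $W$, $[A,W]$ and $[Y,W]$ have norm at most $C$, and
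\[
W[A,Y]=AWY-YWA-[A,W]Y+[Y,W]A .
\]
Let $\mathsf A^2,\mathsf Y^2,\mathsf W^2$ be the averages of $\ev{A^2},\ev{Y^2},\ev{W^2}$ over all translates of $f$. Taking expectations in this identity and using the Cauchy--Schwarz inequality, first in the state and then over translates, gives
\begin{equation}\label{eq:uncertainty}
\ell^d\,\mathsf W^2\le C(\mathsf A\mathsf Y+\mathsf A+\mathsf Y).
\end{equation}
The extra factor of $W$ makes this inequality useful even when the mean order parameter vanishes.

Equation~\eqref{eq:ordered} gives $\mathsf W^2\ge c$. Equations~\eqref{eq:near0} and \eqref{eq:fhat}, summed over dyadic shells, give
\[
\mathsf A^2=\int|\hat f|^2\,d\nu_\mu\le C\ell^{d-1}.
\]
For large $\ell_0$, Eq.~\eqref{eq:uncertainty} therefore implies
\begin{equation}\label{eq:Y}
\mathsf Y^2\ge c\,\ell^{d+1}.
\end{equation}

Our choice gives $\alpha=2$ unless $\beta=2$. If $\beta=2$ and the wave function is real, take $\alpha=2$ instead. Then $\ev{S^2_x}=0$, and Eq.~\eqref{eq:ordered} directly gives $\mathsf Y^2\ge c\ell^{2d}$, which implies Eq.~\eqref{eq:Y}.

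\emph{Step 3: removing short distances.} Define $\nu'$ in the same way as $\nu_\alpha$, with $S^\alpha_x-\ev{S^\alpha_x}$ in place of $S^\alpha_x$. Then $0\le\nu'\le\nu_\alpha$. With $\Phi(r)=\sum_xf(x)f(x+r)$,
\[
\mathsf Y^2=\sum_r\Phi(r)\eta_rC_\alpha(r)=\int|\hat f(k-Q)|^2\,d\nu' .
\]
In particular, $\nu'(\mathcal B)\le C\ell^{-2d}\mathsf Y^2$.

Let $\rho=\delta\ell\ge1$ with $\delta\le1/2$, and put $\Phi_1(r)=\Phi(r)f_0(r/(4\rho))$. This function is supported in $|r|\le2\rho$, and its differences of order $j\le d+2$ are at most $C\ell^d\rho^{-j}$. Hence
\[
|\hat\Phi_1(k)|\le C\ell^d\rho^d(1+\rho|k|)^{-(d+2)} .
\]
Treating $\mathcal B$ separately and using Eq.~\eqref{eq:nearQ} on its complement, we obtain
\begin{align*}
\Big|\sum_r\Phi_1(r)\eta_rC_\alpha(r)\Big|&\le C\ell^d\rho^d\big[\nu'(\mathcal B)+\rho^{1-d}\big]\\
&\le C\delta^d\,\mathsf Y^2+C\delta\,\ell^{d+1}.
\end{align*}
The constants do not depend on $\delta$. By Eq.~\eqref{eq:Y}, we can fix $\delta$ so that the last line is at most $\mathsf Y^2/2$. We then increase $\ell_0$ to at least $1/\delta$.

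The function $\Phi-\Phi_1$ is supported in $\delta\ell<|r|\le\ell$ and bounded by $C\ell^d$. Its sum against $\eta_rC_\alpha(r)$ is at least $\mathsf Y^2/2\ge c\ell^{d+1}$. This proves (a).

\emph{Step 4: conditional dependence.} Let $P=|\psi|^2$. By Lemma~\ref{lem:marshall}, the real wave function $\Psi_P$ has error at most $\eps$. Apply (a) to it with $\alpha=2$. Since $\ev{S^2_x}_{\Psi_P}=0$, the first inequality of Eq.~\eqref{eq:chain} proves (b).
\end{proof}

For $P\propto e^U$, part (b) and Eq.~\eqref{eq:chain} give
\begin{equation}\label{eq:master}
\frac1N\sum_{\delta\ell<|x-y|\le\ell}\min\{1,\Theta_{xy}\}\ge c\,\ell .
\end{equation}
In deriving upper bounds on $\ell_\eps$ we take $\ell=\ell_\eps$. The case $\ell_\eps<\ell_0$ is absorbed in the constants.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
(i) If $|x-y|>R$, no factor contains both spins, so $I_{xy}=0$. Equation~\eqref{eq:mainb} forces $\delta\ell<R$. For a circuit, $C_\alpha(r)=0$ when $|r|>2R$, and Eq.~\eqref{eq:maina} applies.

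(ii) Equation~\eqref{eq:maina} gives $c\le CK\xi^de^{-\delta\ell/(2\xi)}$. Take logarithms.

(iii) Put $r=|x-y|$. For every $n$,
\begin{equation}\label{eq:triangle}
\max\{|n-x|,|n-y|\}\ge\max\{|n-x|,r/2\}.
\end{equation}
Since $p>d$, Eq.~\eqref{eq:theta} gives $\Theta_{xy}\le C_pKr^{d-p}$. Equation~\eqref{eq:master} then gives $c\ell\le C_pK\ell^{2d-p}$.
\end{proof}

\section{Bounds for recurrent networks}\label{app:rnn}

\subsection{Stable RNNs}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}(a) and (b)]
Compare two runs that differ only at $\sigma_x$. Iterating Eq.~\eqref{eq:stable} within one layer gives
\[
\|D\bm h^{(l)}_n\|\le G_l\sum_{t\ge0}\lambda^t\max_{n'}\|D\bm h^{(l-1)}_{n'}\|.
\]
The maximum is over sites reached from $n$ by $t$ parent steps in layer $l$, and it is zero if there are none.

For $\bm t=(t_1,\dots,t_L)$, write $|\bm t|=\sum_lt_l$. Let $\mathcal R_{\bm t}(n)$ be the set of spins joined to output $n$ by a path with one input edge and $t_l$ recurrent edges in each layer $l$. Induction over the layers gives
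\begin{equation}\label{eq:paths}
w_{n,x}\le G\sum_{\bm t}\lambda^{|\bm t|}\,\mathbf 1[x\in\mathcal R_{\bm t}(n)],\qquad x\neq n.
\end{equation}
We will use $1-\lambda^\theta\ge\theta/\tau$ for $0<\theta\le1$.

(a) A contributing path satisfies $|n-x|\le s(|\bm t|+1)$. We also have $\lambda\le e^{-1/\tau}$ and $\sum_{\bm t}\lambda^{|\bm t|/2}\le(2\tau)^L$. Thus
\[
w_{n,x}\le Ke^{-|n-x|/\xi},\quad K=2G(2\tau)^L,\quad\xi=2s\tau .
\]
Equations~\eqref{eq:theta} and \eqref{eq:triangle} give $\Theta_{xy}\le CK\xi^de^{-|x-y|/(4\xi)}$. Equation~\eqref{eq:master} then gives $c\le CK\xi^{2d}e^{-\delta\ell/(8\xi)}$. Taking logarithms proves Eq.~\eqref{eq:rnna}.

(b) If $x\in\mathcal R_{\bm t}(n)$, the difference of the labels of $n$ and $x$ lies in a set that does not depend on $n$. Because the group is abelian, this set has at most $2b\prod_l(2t_l+1)^b$ elements. Equation~\eqref{eq:paths} and subadditivity of $z\mapsto z^\theta$ therefore give $w_{n,x}\le\bar w(n-x)$ for a function $\bar w$ on the group with
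\begin{align}
Z_\theta:=\sum_r\bar w(r)^\theta&\le2bG^\theta\Big[\sum_{t\ge0}(2t+1)^b\lambda^{\theta t}\Big]^L\nonumber\\
&\le2bG^\theta\big[2^bb!\,(\tau/\theta)^{b+1}\big]^L.\label{eq:Z}
\end{align}
Here we used $(2t+1)^b\le2^bb!\binom{t+b}{b}$.

Now use $\min\{1,\Theta\}\le\Theta^{2\theta}$, subadditivity in Eq.~\eqref{eq:theta}, and $\min\{w,w'\}^{2\theta}\le(ww')^\theta$. For each $n$, the sum of $\min\{w_{n,x},w_{n,y}\}^{2\theta}$ over $x,y\ne n$ is at most $Z_\theta^2$. The terms with $x=n$ or $y=n$ add at most $2\sum_r\bar w(r)^{2\theta}\le2Z_\theta^2$. Hence
\[
\frac1N\sum_{x\ne y}\min\{1,\Theta_{xy}\}\le6Z_\theta^2 .
\]
Equations~\eqref{eq:master} and \eqref{eq:Z} prove Eq.~\eqref{eq:rnnb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}(c)]
Let $R=\lfloor B^{L/d}\rfloor\le M$. Divide the torus into open boxes with sides at most $R$, cutting at most $2dN/R$ bonds. Using the torus ground state as a trial state shows that the sum of the box ground-state energies is at most $E_0+CN/R$.

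In each box, take the distribution of a ground state and mix it with the uniform distribution, giving the latter weight $1/R$. Let $P$ be the product of these mixtures. By Lemma~\ref{lem:marshall}, and after restoring the cut bonds, $\Psi_P$ has error at most $C/R\le2CB^{-L/d}$. Order the sites box by box. Each conditional probability then depends only on the preceding $B^L$ spins, and its logarithm lies in $[-CB^L,0]$.

Let $\bm h^{(0)}_n$ be the one-hot encoding of $\sigma_{n-1}$, with missing inputs and parents set to zero. Let $\bm h^{(l)}_n$ consist of $B$ blocks. The first is $\bm h^{(l-1)}_n$. The others are $\lambda$ times the first $B-1$ blocks of $\bm h^{(l)}_{n-B^{l-1}}$. In the maximum norm, the first line of Eq.~\eqref{eq:stable} holds with $G_l=1$.

For $0\le i<B^L$, the vector $\bm h^{(L)}_n$ contains the encoding of $\sigma_{n-1-i}$, multiplied by $\lambda$ raised to the base-$B$ digit sum of $i$. This is the shortest-path weight found in Ref.~\cite{Ayub}. It is at least $(1-1/B)^{(B-1)L}\ge e^{-L}$. Thus $\bm h^{(L)}_n$ determines $p_n$, and distinct values of $\bm h^{(L)}_n$ are at least $e^{-L}$ apart. The read-out therefore has $G_{L+1}\le C(eB)^L$. The sign of $\Psi_P$ is a product of one-site phases.
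\end{proof}

\subsection{Fixed Magnetization}

The next lemma removes the constraint at negligible cost in energy density. It is a form of equivalence of ensembles~\cite{Georgii}, which we prove directly.

\begin{lemma}\label{lem:ensemble}
Suppose (N) holds. Consider a sequence of functions $U$, with $M\to\infty$, for which the one-spin differences of $U$ and $\max_x\sum_y\Theta_{xy}$ are uniformly bounded. Let $P$ be proportional to $e^U$ restricted to a magnetization sector, possibly with some spins frozen at given values. Let $\ell\ge\ell_0$, and suppose the errors of $\Psi_P$ converge to a limit less than $\ell^{-(d+1)}$. Then the lower limit of the left side of Eq.~\eqref{eq:master} is at least $c\ell$, where $c$ depends only on $d,S,\Delta$.
\end{lemma}

\begin{proof}
All configurations below respect the frozen spins. The sums $N_\pm=\sum_{x\ \mathrm{free}}(S\mp\sigma_x)$ are constant on the sector. Suppose one of them is $o(N)$ along a subsequence. Then every configuration in the sector agrees with one fixed configuration at all but $o(N)$ sites. On average over bonds, the two-site density matrices of $\Psi_P$ approach those of that basis state. The basis state thus has error less than $\ell^{-(d+1)}$ for large $M$. It also has $I_{xy}=0$, which contradicts Theorem~\ref{thm:main}. Hence $N_\pm/N$ are bounded away from zero for large $M$.

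Let $j(\bs)$ be the magnetization minus its prescribed value. Fix a large integer $j_0$ and consider the sectors $|j|\le j_0$. Constants in $O(\cdot)$ may depend on $j_0$ and on the sequence. Call a function \emph{slow} if it is $O(1)$ and changes by $O(1/N)$ when one or two spins change.

Let $\bs^{x\pm}$ be $\bs$ with $\sigma_x$ raised or lowered by one, and define
\[
R_\pm(\bs)=\frac1N\sum_xe^{[U(\bs^{x\pm})-U(\bs)]/2},
\]
where the sum is over free sites at which the move is possible. Changing $\sigma_y$ changes the term $x=y$ by $O(1)$ and every other term by $O(\Theta_{xy})$. Thus $R_\pm$ are slow. They are bounded away from zero by the bound on $N_\pm$. The same argument shows that the local energy density
\[
E(\bs)=\frac1N\Big[H_{\bs\bs}-\sum_{\bs'\ne\bs}|H_{\bs\bs'}|\,e^{[U(\bs')-U(\bs)]/2}\Big]
\]
is slow. Its mean under $P$ is the energy per site of $\Psi_P$.

Let $f$ be slow and bounded below by a positive constant. Summing $N^{-1}e^{[U(\bs)+U(\bs^{x+})]/2}f(\bs)$ over the pairs $(\bs,\bs^{x+})$ in two ways gives
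\[
\sum_{j(\bs)=i}e^UR_+f=\big(1+O(N^{-1})\big)\sum_{j(\bs)=i+1}e^UR_-f .
\]
Put $z=R_-/R_+$. Apply this identity to $f=z^i/R_+$ and to $f=z^i(E+K)/R_+$, with $K$ a large constant. It follows that under
\[
P'(\bs)\propto e^{U(\bs)}z(\bs)^{j(\bs)}\,\mathbf 1[|j(\bs)|\le j_0],
\]
all $2j_0+1$ sectors have the same probability and the same mean of $E$, up to $O(1/N)$. The sector $j=0$ carries the distribution $P$. Since $H$ conserves $j$ and $z$ is slow, the local energy density of $\Psi_{P'}$ is $E+O(1/N)$. The errors of $\Psi_{P'}$ and $\Psi_P$ therefore differ by $O(1/N)$.

Now condition $P'$ on all spins except two free spins $x,y$. With probability at least $1-C/j_0-o(1)$, all values of these two spins satisfy $|j|\le j_0$. On this event the mixed differences of $\log P'$ are at most $\Theta_{xy}+O(1/N)$, because $j$ is affine in the spins and $\log z$ is slow. Applying the estimate in the proof of Lemma~\ref{lem:cmi} to each conditional distribution gives
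\[
\sqrt{I_{xy}(P')}\le C\min\{1,\Theta_{xy}\}+Cj_0^{-1/2}+o(1),
\]
uniformly in $x,y$. If either spin is frozen, the left side is zero. Apply Theorem~\ref{thm:main}(b) to $\Psi_{P'}$, let $M\to\infty$, and then let $j_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:u1}]
Pass to a subsequence on which the errors tend to $\eps_\infty$.

For projection, take $U=\sum_n\log p_n$. Equation~\eqref{eq:Z} bounds $Z_{1/2}$ uniformly in $M$. The one-spin differences of $U$ are at most $Z_{1/2}^2+\log(1/p_{\min})$, and Eq.~\eqref{eq:theta} gives $\sum_y\Theta_{xy}\le6Z_{1/2}^2$ for every $x$. Lemma~\ref{lem:ensemble} thus gives Eq.~\eqref{eq:master} in the limit, for every $\ell_0\le\ell<\eps_\infty^{-1/(d+1)}$. The proof of Theorem~\ref{thm:rnn}(a) and (b) used only that inequality and upper bounds on $\Theta_{xy}$, so it applies unchanged. For products of range $R$, we have $\Theta_{xy}=0$ when $|x-y|>R$. The lemma applies and gives $\delta\ell<R$.

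For masking, number the sites by their positions in the sequence. Let $T(\bs)$ be the last position with $\sigma_T\ne\sigma_N$. A balanced configuration has probability $\prod_{n\le T}p_n$. Exchanging unequal spins on a bond with positions $x<y$ can change the pair $(T,\sigma_N)$ only if $x\le T\le y$. For each $T$, a raster or snake ordering has $O(M^{d-1})$ such bonds. The part of $H$ that changes $(T,\sigma_N)$ therefore has row sums, and hence norm, $O(M^{d-1})=o(N)$.

It follows that conditioning on some value of $(T,\sigma_N)$ increases the error of $\Psi_P$ by at most $o(1)$. The conditioned distribution has the spins at positions $n\ge T$ frozen, fixed magnetization, and weight $e^U$ with $U=\sum_{n\le T}\log p_n$. This $U$ satisfies the same bounds as before. After passing to a further subsequence on which the errors converge, we conclude as in the case of projection.
\end{proof}

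\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:marshall}
On the torus or on an open box, $\Psi_P$ minimizes the energy among wave functions with $|\psi|^2=P$, and its energy is convex in $P$.
\end{lemma}

\begin{proof}
Every nonzero off-diagonal entry of $H$ is positive and joins two configurations with opposite sign factors. The energy of $\Psi_P$ is therefore
\[
\sum_{\bs}H_{\bs\bs}P(\bs)-\sum_{\bs\ne\bs'}|H_{\bs\bs'}|\sqrt{P(\bs)P(\bs')} .
\]
No choice of phases makes any term smaller. Convexity follows from concavity of the geometric mean.
\end{proof}

The first part of the next lemma uses the fact that the product of two imaginary observables has zero mean in a real product state. The same fact underlies the real concurrence of Ref.~\cite{Caves}.

\begin{lemma}\label{lem:cmi}
The first inequality in Eq.~\eqref{eq:chain} holds for every $P$. The second holds for every $P\propto e^U$.
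\end{lemma}

\begin{proof}
Condition on all spins except $x,y$. Let $p$ be the conditional distribution and $p'$ the product of its marginals. Then $I_{xy}$ is the mean of the relative entropy $\mathrm{KL}(p\|p')$.

The matrix $S^2_x$ is purely imaginary and antisymmetric, so $O=S^2_xS^2_y$ has zero mean in the real product vector $\sqrt{p'}$. Since $\|O\|\le S^2$,
\[
|\ev{\sqrt p,O\sqrt p}|\le2S^2\|\sqrt p-\sqrt{p'}\|\le2S^2\sqrt{\mathrm{KL}(p\|p')} .
\]
The sign factors in $\Psi_P$ change $O$ by at most an overall sign. Averaging over the conditioned spins and using Jensen's inequality proves the first claim.

For the second, the ratio of $p(i,j)p(i',j')$ to $p(i,j')p(i',j)$ lies between $e^{-\Theta_{xy}}$ and $e^{\Theta_{xy}}$. Summing both products over $i',j'$ shows that $X=\log(p/p')$ satisfies $|X|\le\Theta_{xy}$. Hoeffding's lemma gives
\[
0=\log\mathbb E_pe^{-X}\le-\mathrm{KL}(p\|p')+\Theta_{xy}^2/2 .
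\]
Together with $\mathrm{KL}(p\|p')\le\log(2S+1)$, this proves the second claim.
\end{proof}

\end{document}
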